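# LEARNING IN EXTENSIVE-FORM GAMES: UNEQUAL MEMORIES AND NASH EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A self-confirming equilibrium can fail to be Nash because two players disagree about what a third would do off the path of play (Fudenberg and Levine, 1993a; Fudenberg and Kreps, 1995). The usual remedy is experimentation. Fudenberg and Kreps (1994, Proposition 8.1) show that, with enough experiments and with statistical tests of independence, non-Nash outcomes are unstable even if off-path behavior never settles down. Their players all track the same empirical frequencies, and so come to agree. But as the authors point out, a player has little reason to track the empirical frequency of behavior that keeps changing.

This paper asks whether Nash outcomes come from seeing the same data or from weighting the data in the same way. Our players all observe the whole history, and every node is reached a great many times. Player $i$ gives the observation at date $t$ the weight $t^{-\theta_i}$ when she updates, where $1/2<\theta_i\le 1$. The exponent $1$ gives empirical frequencies, and a smaller exponent gives a shorter memory. If behavior converges, all these rules learn it correctly and the limit is a Nash equilibrium. What if only the outcome converges?

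We first characterize the stable outcomes of every finite game (Proposition 5.1). Order the players from shortest memory to longest. Roughly, an outcome is stable exactly when each player has a connected set of records of past play that deter her from deviating, and each of these sets lies in the convex hull of the one before. Only the *ranking* of the memories matters. Equal memories give the Nash outcomes. Any difference, however small, can add non-Nash outcomes, and which ones it adds depends on who remembers longer.

We then give the players sharp versions of the Fudenberg–Kreps tests. These restore Nash equilibrium if no one moves twice along a path (Proposition 6.1). With two moves the conclusion collapses. If memories are distinct, every strictly self-confirming outcome with independent beliefs becomes stable, tests and all, once we add to the game some payoff-irrelevant signals and a dominated option to abandon a deviation (Proposition 6.2). The additions do not change whether the outcome is Nash.

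These results use specially constructed behavior rules. So we finish with a game in which players who simply best respond, apart from vanishing experiments, converge to a non-Nash outcome with positive probability (Proposition 7.1).

In the steady-state models of Fudenberg and Levine (1993b) and Fudenberg and He (2026), patient learning leads to Nash equilibrium. The latter paper also has a non-Nash example, in which correlated priors discourage experimentation. Here no data are missing. Fudenberg and Takahashi (2011) give conditions under which differences in belief caused by different observations disappear. Unequal learning rates have been studied as a route to equilibrium, or as something convergence can survive (Leslie and Collins, 2003; Sayin and Cetiner, 2021). Benaïm, Hofbauer, and Hopkins (2009) study the time averages of cycles under recency weighting. In our model the date-by-date outcome itself converges, and the cycles are confined to events of vanishing probability.

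Three ideas in the proofs are borrowed. That averaging shrinks the convex hull of the limit points of a sequence is Knopp's core theorem (see Hardy, 1949). Separation of time scales is standard in stochastic approximation (Borkar, 1997). Representing a point in the convex hull of a connected set as the average of a loop is the basic device of convex integration (Gromov, 1986).

## 2. Preliminaries

### 2.1. The stage game

The same $I$ players play a finite game $G$ of perfect recall at dates $t=1,2,\ldots$. Nature moves at the start, according to a known, strictly positive distribution. The set of terminal nodes is $Z$. We write $h(x)$ for the information set containing node $x$, $h(a)$ for the one at which action $a$ is available, and $(x,a)$ for the node reached by taking $a$ at $x$. A behavior strategy profile $\pi$ induces the *outcome* $\rho(\pi)\in\Delta(Z)$. Player $i$'s expected payoff from a profile or an outcome is $u^i(\cdot)$. Norms are sup norms.

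For $m\in\Delta(Z)$, let $m(x)$, $m(h)$, and $m(a)$ be the probabilities that play passes through $x$, $h$, and $a$. The conditional frequencies
$$\beta(m)(a)=m(a)/m(h(a))$$
form a strategy profile, which we take to be uniform wherever $m(h)=0$. If $\pi$ is totally mixed, then $\beta(\rho(\pi))=\pi$.

Throughout, $\rho_*=\rho(\pi_*)$ is the outcome whose stability is in question, and $\bar H$ is the set of information sets it reaches. A sequence of profiles has outcomes converging to $\rho_*$ if and only if it converges to $\pi_*$ on $\bar H$. Also, $m\to\rho_*$ implies $\beta(m)\to\pi_*$ on $\bar H$. Hence
$$\rho(\beta(m))\to\rho_*\quad\text{and}\quad u^i(\pi^i,\beta^{-i}(m))\to u^i(\rho_*)\qquad\text{as } m\to\rho_*,\ \rho(\pi)\to\rho_*. \tag{2.1}$$

### 2.2. Records and beliefs

For $\theta\in(1/2,1]$ and a sequence of vectors $x=(x_t)$, define $M_\theta x$ by
$$(M_\theta x)_1=x_1,\qquad (M_\theta x)_t=(1-t^{-\theta})(M_\theta x)_{t-1}+t^{-\theta}x_t .$$
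This is a weighted average of $x_1,\ldots,x_t$. The dates up to $s$ receive total weight
$$\prod_{r=s+1}^t(1-r^{-\theta})\le s/t. \tag{2.2}$$

Everyone observes the terminal node $z_t$ reached at date $t$, which we identify with a vertex of $\Delta(Z)$. Player $i$'s *record* is $m^i_t=(M_{\theta_i}z)_t$. At date $t+1$ she believes that her rivals will play $\beta^{-i}(m^i_t)$.

The exponents are fixed. Let $\theta(1)<\cdots<\theta(n)$ be their distinct values. The players with exponent $\theta(k)$ form *class* $k$. We write $m^{(k)}$ for their record and $M_{(k)}$ for $M_{\theta(k)}$. Class 1 has the shortest memory.

### 2.3. Behavior rules

**Definition.** *A **learning model** specifies the profile $\pi_t$ played at each date as a function of the history. There must be deterministic positive sequences $\delta_t$ and $\epsilon_t$ such that, at all histories:*

*(E) $\pi_t(a)\ge\delta_t$ for every action $a$, where $t^c\delta_t\to\infty$ for every $c>0$;*

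*(M) $\pi^i_{t+1}$ is an $\epsilon_t$-best response to $\beta^{-i}(m^i_t)$ for every $i$, where $\epsilon_t\to0$.*

Condition (M) is the ex ante asymptotic myopia of Fudenberg and Kreps. Condition (E) is a strong form of their slowly vanishing random experimentation. It holds, for example, with $\delta_t$ of order $1/\log t$. We impose it so that failures of Nash equilibrium cannot be blamed on a shortage of experiments.

### 2.4. Statistical tests and stability

For strictly positive $m$, let
$$\chi(m)=\min_{x,\ a\in A(h(x))}\ \frac{m((x,a))}{m(x)\,\beta(m)(a)},$$
where $A(h)$ is the set of actions at $h$. Put $\chi(m)=0$ for other $m$. Then $\chi\le1$, with equality at the outcome of any totally mixed profile.

When computed from a player's own record, the arc-frequency and own-action-independence tests of Fudenberg and Kreps (1994, Section 6) are both lower bounds on these ratios. The first covers her rivals' actions and the second her own. We use the sharpest version, in which the bounds tend to one.

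**Definitions.** *The outcome $\rho_*$ is **locally stable** if $\mathbf P(\rho(\pi_t)\to\rho_*)>0$ in some learning model. It is **unstable** if there is an $\epsilon>0$ such that, in every learning model,*
$$\mathbf P\big(\|\rho(\pi_t)-\rho_*\|<\epsilon\text{ for all large }t\big)=0.$$
*The corresponding notions **with tests** add to each event the requirement that $\chi(m^i_t)\to1$ for all $i$.*

## 3. Averaging at different rates

Call a sequence *negligible* if it is $O(t^{-c})$ for some $c>0$. Write $m_t\sim m'_t$ if $m_t(z)/m'_t(z)\to1$ for every $z$. In that case
$$\beta(m_t)-\beta(m'_t)\to0\quad\text{and}\quad\chi(m_t)-\chi(m'_t)\to0. \tag{3.1}$$

**Lemma 3.1.** *Let $M=M_\theta$.*

*(a) If $x$ is negligible, so is $Mx$. If $Q$ is convex and $\operatorname{dist}(x_t,Q)$ is negligible, so is $\operatorname{dist}((Mx)_t,Q)$.*

*(b) If $\sum_{s\le t}x_s=O(t^p)$ with $p<\theta$, then $Mx$ is negligible.*

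*(c) If $x_t-x_{t-1}=O(t^{-p})$ with $p>\theta$, then $Mx-x$ is negligible.*

*(d) If $x$ is bounded and $\theta<\theta'$, then $M_{\theta'}x-M_{\theta'}Mx$ is negligible.*

*The constants in the conclusions depend only on the exponents and the constants in the hypotheses.*

*Proof.* (a) If $\|x_t\|\le Ct^{-c}$, split the average at $\sqrt t$ and use (2.2) to get $\|(Mx)_t\|\le C(t^{-1/2}+t^{-c/2})$. The second claim follows because distance to a convex set is a convex function.

(b) Let $X_t=\sum_{s\le t}x_s$ and $\gamma_t=t^{-\theta}$. The recursion gives $(Mx)_t-\gamma_tX_t=(Mw)_t$, where $w_1=0$ and
$$w_t=(\gamma_{t-1}/\gamma_t-1-\gamma_{t-1})X_{t-1}=O(t^{p-\theta}).$$
Apply (a).

(c) Similarly $Mx-x=Mw$, where $w_1=0$ and $w_t=-(t^\theta-1)(x_t-x_{t-1})$. Apply (a).

(d) With $y=Mx$ we have $x_t-y_t=(t^\theta-1)(y_t-y_{t-1})$. Summation by parts shows that the partial sums of $x-y$ are $O(t^\theta)$. Apply (b) with exponent $\theta'$. ∎

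In words, (d) says that a long memory is asymptotically an average of the past states of a short one.

**Lemma 3.2.** *Under (E), the following hold almost surely for every $i$. The difference between $m^i$ and the $M_{\theta_i}$-average of $(\rho(\pi_t))$ is negligible. Moreover, $t^cm^i_t(z)\to\infty$ for all $c>0$ and all $z$. Consequently $y_t\sim m^i_t$ whenever $y-m^i$ is negligible.*

*Proof.* The vectors $z_t-\rho(\pi_t)$ are bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, their partial sums are almost surely $O(t^p)$ for a fixed $p\in(1/2,\theta(1))$. Lemma 3.1(b) gives the first claim. By (E), for each $c>0$ there is a $C>0$ with $\rho(\pi_s)(z)\ge Ct^{-c}$ for all $s\le t$. Averages obey the same bound, and the remaining claims follow. ∎

**Proposition 3.1.** *Almost surely, if $\pi_t$ converges, then every $\beta(m^i_t)$ converges to the same limit, and the limit is a Nash equilibrium.*

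*Proof.* Let $\bar m$ be the $M_{\theta_i}$-average of $(\rho(\pi_t))$. Then $\beta(\bar m_t)(a)$ is a weighted average of $\pi_1(a),\ldots,\pi_t(a)$. The first $s$ dates have weight at most $s/(t\,\bar m_t(h(a)))$, which tends to zero. Since $\bar m_t\sim m^i_t$, the first claim follows from (3.1). For the second, pass to the limit in (M). ∎

## 4. Nested outcomes

Let
$$g^i(m)=\max_{s^i}u^i(s^i,\beta^{-i}(m))-u^i(\rho_*)$$
be the gain that player $i$, holding the record $m$, expects from her best pure strategy. Define
$$D_k^\epsilon=\{m\in\Delta(Z):m\text{ is strictly positive and }g^i(m)<\epsilon\text{ for all }i\text{ in class }k\},$$
$$K_0^\epsilon=\{\rho(\pi):\pi\text{ is totally mixed and }\|\rho(\pi)-\rho_*\|<\epsilon\}.$$

**Definition.** *An **$\epsilon$-chain** is a list of nonempty connected sets $K_1,\ldots,K_n$ such that, with $K_0=K_0^\epsilon$,*
$$K_k\subseteq D_k^\epsilon\cap\operatorname{conv}K_{k-1}\qquad(k=1,\ldots,n).$$
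*The outcome $\rho_*$ is **nested** if it has an $\epsilon$-chain for every $\epsilon>0$. It is **nested with tests** if this remains so when the condition $\chi(m)>1-\epsilon$ is added to each $D_k^\epsilon$.*

The definition involves the exponents only through their ranking.

**Proposition 4.1.** *Every Nash outcome is nested with tests. Every nested outcome is the outcome of a self-confirming equilibrium. If $n=1$, every nested outcome is Nash.*

*Proof.* For the first claim take every $K_k$ to be $\{\rho(\pi)\}$, with $\pi$ totally mixed and close to the equilibrium. For the others, choose $m\in K_k$ for each $\epsilon$, and let $b^k$ be a limit point of $\beta(m)$ as $\epsilon\to0$. Then $b^k$ agrees with $\pi_*$ on $\bar H$, and no player $i$ in class $k$ can earn more than $u^i(\rho_*)$ against it. These beliefs make $\pi_*$ self-confirming. If $n=1$, then $b^1$ is a Nash equilibrium. ∎

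**Example 4.1.** Nature picks an entrant, 1 or 2, and a market $j\in\{1,\ldots,N\}$, uniformly and independently. The entrant chooses Out or In without knowing $j$. Out gives her $0$. After In she learns $j$ and chooses Quit, which gives her $-2$, or Go. After Go, player 3 chooses $L$ or $R$, knowing the market but not the entrant. Entrant 1 then gets $c_1-\mathbf 1_R$, and entrant 2 gets $\mathbf 1_R-c_2$, where $0<c_2<c_1<1$. All other payoffs are zero.

Let $p_j$ be the probability of $R$ in market $j$, and let $\bar p$ be the average of the $p_j$. Entrant 1 is deterred if $\bar p\ge c_1$, and entrant 2 if $\bar p\le c_2$. So Out is self-confirming but not Nash. We claim that, with or without tests,

- if $\theta_1<\theta_2$, Out is nested if and only if $1-c_2\le N(1-c_1)$;
- if $\theta_2<\theta_1$, Out is nested if and only if $c_1\le Nc_2$.

Interchanging the entrants and the actions $L$ and $R$ turns one statement into the other, so suppose $\theta_1<\theta_2$.

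On entrant 1's set in an $\epsilon$-chain we have $\bar p>c_1-2\epsilon$, and hence $p_j>N(c_1-2\epsilon)-(N-1)$ for each $j$. Once its denominator is cleared, this last inequality is linear in $m$. It therefore holds on entrant 2's set, where $\bar p<c_2+2\epsilon$. Letting $\epsilon\to0$ gives necessity.

For sufficiency, take $\epsilon$ small. Let $K$ consist of the outcomes of totally mixed profiles with $\bar p>c_1-\epsilon$ in which both entrants choose In with a fixed, sufficiently small probability. This set is connected. For each $j$ it contains the outcome of the following profile. In market $j$, both entrants Go with probability $1/2$ and $p_j=c_2$. In every other market $l$, they Go with probability $\tau$ and $p_l=1-\epsilon$. The equal mixture $m$ of these $N$ outcomes is itself the outcome of a totally mixed profile, with every $p_j$ equal to
$$\frac{c_2/2+(N-1)\tau(1-\epsilon)}{1/2+(N-1)\tau}.$$
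This is below $c_2+\epsilon$ for small $\tau$. Use $K$ for the classes up to and including entrant 1's, and $\{m\}$ for the later classes. This is an $\epsilon$-chain on which $\chi=1$.

To see what is going on, imagine that player 3 favors $L$ in one market at a time, and that most experiments are carried through in that market. The entrant with the short memory always finds $R$ prevailing in all markets but one. The entrant with the long memory finds, in every market, that most of her observations come from the spells favoring $L$.

## 5. Stability and nested outcomes

**Proposition 5.1.** *A nested outcome is locally stable, and the probability of convergence can be made arbitrarily close to one. An outcome that is not nested is unstable. Both statements also hold when nestedness and stability are taken with tests.*

For instance, take $N=2$, $c_1=0.4$, and $c_2=0.1$ in Example 4.1. Then Out is locally stable if $(\theta_1,\theta_2)=(0.999,1)$, and unstable if $(\theta_1,\theta_2)$ is $(1,1)$ or $(1,0.999)$.

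We prove the versions with and without tests together, reading $D_k^\epsilon$ accordingly.

### 5.1. Outcomes that are not nested

Suppose there is no $\epsilon$-chain. By (2.1), there is an $\epsilon'\in(0,\epsilon)$ such that $u^i(\pi^i,\beta^{-i}(m))<u^i(\rho_*)+\epsilon/2$ for all $i$ whenever $m$ and $\rho(\pi)$ are within $2\epsilon'$ of $\rho_*$.

Consider a history on which the conclusions of Lemma 3.2 hold, $\|\rho(\pi_t)-\rho_*\|<\epsilon'$ for all large $t$, and the tests, if any, are passed. It suffices to show that no such history exists. Along it the records are eventually within $2\epsilon'$ of $\rho_*$, so (M) gives
$$\limsup_t g^i(m^i_t)\le\epsilon/2. \tag{5.1}$$

We build an $\epsilon$-chain by induction, with the hypothesis that $\operatorname{dist}(m^{(k)}_t,\operatorname{conv}K_{k-1})$ is negligible. For $k=1$ this follows from Lemmas 3.1(a) and 3.2, because $\rho(\pi_t)\in K_0^\epsilon$ for large $t$.

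Given the hypothesis for $k$, choose $y_t\in\operatorname{conv}K_{k-1}$ with $y-m^{(k)}$ negligible. The increments of $m^{(k)}$ are negligible. Hence every selection $y'_t\in[y_t,y_{t+1}]$ differs negligibly from $m^{(k)}$, and so $y'_t\sim m_t^{(k)}$. By (3.1) and (5.1), the whole segment $[y_t,y_{t+1}]$ lies in $D_k^\epsilon$ for all $t$ beyond some date. Let $K_k$ be the union of these segments. It is connected and lies in $D_k^\epsilon\cap\operatorname{conv}K_{k-1}$.

The distance from $m^{(k)}_t$ to $\operatorname{conv}K_k$ is negligible. If $k<n$, then $m^{(k+1)}-M_{(k+1)}m^{(k)}$ is negligible by Lemma 3.1(d), so Lemma 3.1(a) gives the hypothesis for $k+1$. We obtain an $\epsilon$-chain, which is a contradiction. ∎

### 5.2. Outcomes that are nested

The idea is to have each record run around loops in its own set. The loops are slow relative to its own memory and fast relative to the next, which sees only their average.

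*Step 1: Compatible chains.* Call an $\epsilon$-chain *maximal* if each $K_k$ is a connected component of $D_k^\epsilon\cap\operatorname{conv}K_{k-1}$. For $\epsilon'\le\epsilon$, every $\epsilon'$-chain is contained, term by term, in a unique maximal $\epsilon$-chain.

Polynomial images and convex hulls of semialgebraic sets are semialgebraic, and a semialgebraic set has finitely many components, each semialgebraic (see Bochnak, Coste, and Roy, 1998, Chapter 2, together with Carathéodory's theorem). So there are finitely many maximal $\epsilon$-chains. By König's lemma we can choose maximal chains for $\epsilon=1,1/2,1/3,\ldots$ that decrease term by term. Each of their sets is a component of a relatively open subset of a convex set. Any finitely many of its points therefore lie on a polygonal path within it.

Choose a point in the last set of each chain, and join each of these points to the next by a polygonal path in the earlier set. List the vertices in order as $v_1,v_2,\ldots$. Repeating chains as needed, we get numbers $\eta_r\to0$ and decreasing maximal $\eta_r$-chains $(K^r_1,\ldots,K^r_n)$ with
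$$[v_r,v_{r+1}]\subseteq K_n^r.$$

For $1\le k<n$ choose base points $q_k^r\in K_k^r$. Put $P_n^r=\{v_r\}$. For $k=n-1,\ldots,1$, choose a polygonal path $P_k^r\subseteq K_k^r$ that has $q_k^r$ and $q_k^{r+1}$ among its vertices and satisfies $P_{k+1}^r\subseteq\operatorname{conv}P_k^r$. This is possible because each vertex of $P^r_{k+1}$ is a convex combination of finitely many points of $K_k^r$. Likewise choose a finite set $P_0^r\subseteq K_0^{\eta_r}$ with $P_1^r\subseteq\operatorname{conv}P_0^r$.

Let $L_r\ge1$ bound the lengths and numbers of vertices of these paths, the size of $P_0^r$, and the reciprocals of all coordinates of points of $P_0^r$.

*Step 2: The longest memory.* Stage $r$ consists of the dates $T_r\le t<T_{r+1}$. Put $y_t^n=v_r$ in stage $r$, and $y^n_t=v_1$ before $T_1$. Choose the $T_r$ recursively, with $T_1$ large, $\log T_r\ge L_r$, and $T_{r+1}\ge2T_r$. By (2.2) we can also take $T_{r+1}$ so large that, at the end of stage $r$, $M_{(n)}y^n$ is coordinatewise within a factor $1\pm2^{-r}$ of $v_r$.

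During stage $r+1$, $M_{(n)}y^n$ lies on the segment from that value to $v_{r+1}$. Therefore
$$\text{in stage } r+1,\ (M_{(n)}y^n)_t\text{ is within a factor }1\pm2^{-r}\text{ of a point of }K_n^r. \tag{5.2}$$

*Step 3: The shorter memories.* For $k=n-1,\ldots,1$ we construct a sequence $y^k$ that lies in $P_k^r$ during stage $r$. Fix $\theta(k)<p_k<p_k'<\theta(k+1)$. Divide each stage into blocks of consecutive dates, so that a block starting at $t$ has length between $t^{p'_k}$ and $4t^{p'_k}$.

Consider a block that starts at $t$ in stage $r$. The average of $y^{k+1}$ over the block lies in $\operatorname{conv}P_k^r$, so it is a convex combination of the vertices of $P_k^r$. Let $y^k$ start at $q_k^r$, visit all the vertices by moving along the path in steps of size at most $t^{-p_k}$, and end at $q_k^r$. In the last block of the stage, let it end at $q_k^{r+1}$ instead. Since $L_r\le\log t$, the travel takes $O(t^{p_k}\log t)$ dates, which fits in the block if $T_1$ is large. Let $y^k$ spend the remaining dates resting at the vertices, in proportion to the convex weights, up to rounding.

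The increments of $y^k$ are then $O(t^{-p_k})$, and the block average of $y^k-y^{k+1}$ is $O(t^{p_k-p'_k}\log t)$.

Construct $y^0$ in the same way, with values in $P_0^r$ and with $p'_0=1/2$, but let it jump from point to point. The block average of $y^0-y^1$ is $O(t^{-1/2}\log t)$. Before $T_1$, hold each $y^k$ at its value at $T_1$.

For $0\le k<n$, the sequence $y^k-y^{k+1}$ is thus the sum of a negligible sequence, its block averages, and a bounded sequence that sums to zero on each block. The partial sums of the latter are $O(t^{p'_k})$. By Lemma 3.1(a) and (b), $M_{(l)}(y^k-y^{k+1})$ is negligible whenever $l>k$. Summing over $k<l$ and using Lemma 3.1(c), we find that
$$M_{(l)}y^0-y^l\quad(1\le l<n)\qquad\text{and}\qquad M_{(n)}y^0-M_{(n)}y^n\qquad\text{are negligible.} \tag{5.3}$$

*Step 4: Behavior.* Let $\bar\pi_t=\beta(y^0_t)$. Then $\rho(\bar\pi_t)=y_t^0\to\rho_*$, and (E) holds with $\delta_t=1/\log\max(t,T_1)$.

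Suppose first that $\bar\pi_t$ is played regardless of the history. By Lemma 3.2 and (5.3), almost surely $m^{(l)}_t\sim y^l_t$ for $l<n$ and $m^{(n)}_t\sim(M_{(n)}y^n)_t$. By (3.1) and (5.2), $\limsup_t g^i(m_t^i)\le0$ for all $i$. In the version with tests we also get $\chi(m_t^i)\to1$.

Let $\ell^i_t$ be the loss from playing $\bar\pi^i_{t+1}$, rather than a best response, against $\beta^{-i}(m^i_t)$. By (2.1), $\ell_t^i\to0$ almost surely. Given $\alpha>0$, Egorov's theorem provides a deterministic sequence $\epsilon_t\to0$ such that the event $\{\ell^i_t\le\epsilon_t\text{ for all }i,t\}$ has probability at least $1-\alpha$.

Now let player $i$ use $\bar\pi^i_1$ at date 1, and $\bar\pi^i_{t+1}$ at date $t+1$ if $\ell^i_t\le\epsilon_t$. Otherwise let her use a pure best response, perturbed to give each other action probability $\delta_{t+1}$. This satisfies (E), and it satisfies (M) with tolerance $\epsilon_t+O(\delta_t)$. On the event just described the rules are unchanged. So with probability at least $1-\alpha$, the outcome converges to $\rho_*$ and the tests, if any, are passed. ∎

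## 6. Statistical tests

### 6.1. Players who move once

**Proposition 6.1.** *If $\rho_*$ is locally stable with tests, it is the outcome of a profile at which no player gains by changing her behavior at a single information set. That is, it is a Nash outcome of the agent normal form. If no player moves twice along any path, the outcomes that are locally stable with tests are exactly the Nash outcomes.*

*Proof.* By Proposition 5.1 there is an $\epsilon$-chain with tests for every $\epsilon$. Below, $o(1)$ denotes a term that vanishes with $\epsilon$, uniformly over the records in the chain.

Let $m$ be such a record, and put $b=\beta(m)$. Fix an information set $h\in\bar H$, belonging to a player $i$ in class $k$, and an action $a\in A(h)$. Since $m\in\operatorname{conv}K_0^\epsilon$, it gives Nature's moves their true probabilities. Multiplying the test inequalities along a path gives $m(z)\ge(1-\epsilon)^d\rho(b)(z)$, where $d$ is the depth of the tree. Also
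$$m(a)/\rho(b)(a)=m(h)/\rho(b)(h)=1+o(1)$$
by (2.1). So the distribution $m(\cdot\mid a)$ is at least $1-o(1)$ times the distribution $\rho(b)(\cdot\mid a)$. It follows that
$$\mathbf E_m[u^i\mid a]=\mathbf E_{\rho(b)}[u^i\mid a]+o(1).$$

By (2.1) again, if $i$ changes $b^i$ only by playing $a$ at $h$, her payoff against $b^{-i}$ is
$$u^i(\rho_*)+\rho_*(h)\big(\mathbf E_m[u^i\mid a]-\mathbf E_{\rho_*}[u^i\mid h]\big)+o(1). \tag{6.1}$$
On $K_k$ this payoff is below $u^i(\rho_*)+\epsilon$. Hence for some $\omega(\epsilon)\to0$,
$$\mathbf E_m[u^i\mid a]\le\mathbf E_{\rho_*}[u^i\mid h]+\omega(\epsilon)\qquad\text{for all }m\in K_k.$$
After multiplication by $m(a)$ this inequality is linear in $m$. So it holds on $K_n\subseteq\operatorname{conv}K_k$, and (6.1) is at most $u^i(\rho_*)+o(1)$ there.

Choose $m\in K_n$ for each $\epsilon$, and let $b_*$ be a limit point of $\beta(m)$. It has outcome $\rho_*$, and no change at a single $h\in\bar H$ is profitable. A change at a single information set outside $\bar H$ has no effect. This proves the first statement.

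If no player moves twice, the effects of changes at a player's different information sets add up, so $b_*$ is a Nash equilibrium. The converse follows from Propositions 4.1 and 5.1. ∎

### 6.2. Players who move twice

The tests tie the expected return to an action to its recorded return. But the recorded return reflects how the player followed up her experiments, which may be very different from how she would follow up a deliberate deviation. This gap is enough to undo the case for Nash equilibrium.

Call an action an *exit* if it is available at an information set in $\bar H$ and has probability zero under $\pi_*$. Let $E$ be the set of exits. Every node in an information set outside $\bar H$ is preceded by an exit.

**Definition.** *The outcome $\rho_*$ is **strictly self-confirming** if for each class $k$ there is a profile $b^k$, agreeing with $\pi_*$ on $\bar H$, with the following property. Against $b^k$, each pure strategy of a player $i$ in class $k$ earns at most $u^i(\rho_*)$, and it earns strictly less if it leads to an exit with positive probability.*

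When the exponents are distinct, each player may have her own $b^k$. The condition is then self-confirming equilibrium with independent beliefs and strict incentives to stay on the path.

Define a game $G^N$ by making three changes to $G$.

1. Nature also draws $\sigma=(\sigma_1,\ldots,\sigma_I)$ uniformly from $\{1,\ldots,N\}^I$. This draw is independent of her other moves and does not enter payoffs.
2. Immediately after taking an exit $e$, a player learns $\sigma$ and chooses Go or Quit. We call this information set the *gate* $(e,\sigma)$. After Go, play continues as in $G$. Quit ends the game, giving her less than any payoff in $G$ and giving the others zero.
3. At an information set outside $\bar H$, player $l$ knows $\sigma$ if she has taken an exit, and otherwise knows only $\sigma_l$. At information sets in $\bar H$ she knows nothing about $\sigma$.

Perfect recall is preserved, because a player who moves in $\bar H$ has previously moved only in $\bar H$ and has taken no exit. We identify $\rho_*$ with the outcome of $G^N$ generated by playing $\pi_*$ on $\bar H$. If no one moves twice in $G$, no one moves more than twice in $G^N$.

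**Proposition 6.2.** *For every $N$, $\rho_*$ is a Nash outcome of $G^N$ if and only if it is a Nash outcome of $G$. If $\rho_*$ is strictly self-confirming in $G$, then for all large $N$ it is locally stable with tests in $G^N$.*

*Proof.* An equilibrium of $G$ with outcome $\rho_*$ extends to $G^N$ if everyone ignores the signals and chooses Go. Conversely, take an equilibrium of $G^N$ with outcome $\rho_*$. It agrees with $\pi_*$ on $\bar H$, so a player who follows it never takes an exit and uses only her own signal. Averaging over the independent signals gives a mixed profile in $G$ with outcome $\rho_*$. Any deviation from this profile can be copied in $G^N$ with the same payoff, so it is an equilibrium. Kuhn's theorem converts it to behavior strategies.

For the second statement we construct an $\epsilon$-chain with tests and apply Proposition 5.1.

*Choice of $N$.* Let $B$ bound the absolute values of payoffs in $G$. Whether a pure strategy leads to an exit with positive probability depends only on behavior on $\bar H$. If it does not, its payoff also depends only on behavior on $\bar H$. By continuity, there are $c,\delta>0$ with the following property: each exiting pure strategy of a player $i$ in class $k$ earns at most $u^i(\rho_*)-c$ against any profile that equals $\pi_*$ on $\bar H$ and is within $\delta$ of $b^k$ elsewhere. Take $N$ so large that
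$$(2B+c)\,I|E|/N\le c. \tag{6.2}$$

*The sets.* Fix totally mixed behavior $\pi_0$ on $\bar H$, close to $\pi_*$. Let $\Omega$ consist of the totally mixed profiles of $G^N$ that equal $\pi_0$ on $\bar H$ and whose probabilities $q(e,\sigma)$ of Go satisfy $\sum_\sigma q(e,\sigma)<1$ for each $e$.

Given a profile, call a value $j$ of $\sigma_l$ *irregular* for class $k$ if, at some information set where $l$ knows only that $\sigma_l=j$, her behavior is at distance at least $\delta$ from $b^k$. Let $\Omega_k$ consist of the profiles in $\Omega$ in which each player has at most $|E|$ irregular values. Put $K_k=\rho(\Omega_k)$.

Fix a profile $\pi^{(k)}\in\Omega$ with no irregular values. The set $\Omega_k$ is star-shaped about $\pi^{(k)}$, so $K_k$ is connected. Also $\chi=1$ on $K_k$, and $K_k\subseteq K_0^\epsilon$ if $\pi_0$ is close enough to $\pi_*$.

*Incentives.* Take $\pi\in\Omega_k$ and replace $\pi_0$ by $\pi_*$. Consider a pure strategy of a player $i$ in class $k$. We may assume that it never Quits. For each $\sigma$ it induces a pure strategy of $G$, and these strategies all agree on $\bar H$. If they do not exit, they earn at most $u^i(\rho_*)$. If they do, they earn at most $u^i(\rho_*)-c$ unless some rival's signal is irregular, an event of probability at most $I|E|/N$. By (6.2), the expected payoff is again at most $u^i(\rho_*)$.

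Restoring $\pi_0$ changes payoffs by a uniformly small amount. So $K_k\subseteq D_k^\epsilon$ if $\pi_0$ is close enough to $\pi_*$.

*Nesting.* It remains to show that $\rho(\Omega)\subseteq\operatorname{conv}K_k$, since $K_{k+1}\subseteq\rho(\Omega)$.

Take $\pi\in\Omega$. Independently for each exit $e$, select at most one signal vector $\sigma^e$, choosing $\sigma$ with probability $q(e,\sigma)$. Let $\pi'$ be $\pi$ with the selected gates set to Go and all other gates set to Quit. A play passes each exit at most once, so $\mathbf E\rho(\pi')=\rho(\pi)$.

Under $\pi'$, an information set where $l$ knows only that $\sigma_l=j$ can be reached only if $j=\sigma^e_l$ for some $e$. We can therefore reset her behavior to $b^k$ at all other values of $j$ without changing the outcome. Mixing the resulting profile with any small positive weight on $\pi^{(k)}$ gives a member of $\Omega_k$. Thus $\rho(\pi')$ lies in the closure of $K_k$, and $\rho(\pi)$ lies in the closure of $\operatorname{conv}K_k$.

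The convex sets $\operatorname{conv}K_k$ and $\operatorname{conv}\rho(\Omega)$ therefore have the same closure, and hence the same relative interior. Finally, every point of $\rho(\Omega)$ lies in this relative interior. Otherwise some linear function $f$, nonconstant on $\rho(\Omega)$, would attain its maximum over $\rho(\Omega)$. Use as coordinates the probabilities of all but one action at each information set outside $\bar H$, gates included. In these coordinates $\Omega$ is open and convex. By perfect recall $f\circ\rho$ is affine in each coordinate separately, so it is harmonic. The maximum principle makes it constant, a contradiction. ∎

## 7. An example with best responses

Local stability asks only that *some* behavior rules converge, and those of Section 5 were designed for the purpose. The off-path cycles can also arise on their own.

Nature picks entrant 1 or entrant 2 with equal probability. The entrant chooses Out, which gives everyone zero, or In. After In, three other players, the responders, simultaneously choose $+1$ or $-1$ without knowing who entered. Index them by $l$ modulo 3. Responder $l$ gets $1$ if her choice differs from that of responder $l-1$, and $0$ otherwise. Let $U$ be the event that all three choices agree. On entering, entrant 1 gets $\mathbf 1_U-0.22$ and entrant 2 gets $0.23-\mathbf 1_U$. The entrant who is not picked gets zero.

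Out is not a Nash outcome, since the probability of $U$ would have to be at most $0.22$ and at least $0.23$. The responders' game is that of Jordan (1993), and the cycle used below is the known one for that game (see Gaunersdorfer and Hofbauer, 1995).

**Proposition 7.1.** *Let entrant 2 have exponent $1$, and let all other players have a common exponent $\theta<1$. Suppose that at date $t$ each player takes an action that is best given her beliefs, conditional on being called to move, except that with probability $e_t=1/\log(t+8)$ she takes the other action. Ties are broken by a fixed rule. Then with positive probability the outcome converges to Out.*

*Proof.* Let $\alpha=(\sqrt5-1)/2$ and $x_*=(0,\alpha,-\alpha^2)$. Consider an auxiliary process in which the entrants always choose In with probability $e_t$. The responders use the mixed actions with mean vector $x_*$ through date $T$, and follow their rule afterwards. Let $x_t$ be the mean vector of their mixed actions at date $t$, and put $y=M_\theta x$. Then $y_T=x_*$.

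*Beliefs.* Fix $p\in(1/2,\theta)$. By Azuma's inequality there is a $C$, independent of $T$, such that with probability at least $1/2$ the partial sums of $z_t-\rho(\pi_t)$ have norm at most $Ct^p$ for all $t$. We work on this event.

By Lemma 3.1(b), a player with exponent $\theta'\in\{\theta,1\}$ believes the mean vector to be $(M_{\theta'}(ex))_t/(M_{\theta'}e)_t$, up to a negligible error. Splitting the average at $t/\log^2t$ and using (2.2) shows that the weighted average of $|e_s/e_t-1|$ over $s\le t$ tends to zero. Hence her belief is within $\omega_t$ of $(M_{\theta'}x)_t$, where $\omega_t\downarrow0$ is deterministic and independent of $T$. In particular, for $t\ge T$,
$$x_{t+1,l}=-(1-2e_{t+1})\operatorname{sgn}y_{t,l-1}\qquad\text{whenever }|y_{t,l-1}|>\omega_t. \tag{7.1}$$

*The cycle.* Let date $t$ last for time $t^{-\theta}$. We compare $y$ with solutions of
$$\dot y_l=-\operatorname{sgn}y_{l-1}-y_l.$$
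From a point $(0,u,-v)$ near $x_*$, the solution moves straight toward $(1,-1,-1)$ for time $\log(1+u)$. It then reaches $\big(u/(1+u),\,0,\,-(u+v)/(1+u)\big)$. Call this a *leg*.

The map $J(y_1,y_2,y_3)=-(y_2,y_3,y_1)$ is a symmetry of the equation and of (7.1). It sends the end of the leg to $(0,u',-v')$, where
$$(u',v')=\Phi(u,v)=\Big(\frac{u+v}{1+u},\ \frac{u}{1+u}\Big).$$
The point $(\alpha,\alpha^2)$ is fixed by $\Phi$. The rows of the Jacobian there are $(\alpha^3,\alpha)$ and $(\alpha^2,0)$. Since $\alpha^3+\alpha<1$, $\Phi$ is a contraction on a small ball around the fixed point.

Suppose the discrete process starts a leg at date $t\ge T$ from $(w,u,-v)$, with $0\le w\le2t^{-\theta}$ and $(u,v)$ in this ball. End the leg when the second coordinate first becomes nonpositive. The third coordinate stays negative and bounded away from zero, so the first exceeds $\omega_t$ after time $O(\omega_t+t^{-\theta})$. From then on the second falls at a rate bounded away from zero, so it spends only time $O(\omega_t+t^{-\theta})$ below $\omega_t$. Outside these two short intervals, (7.1) puts $x$ within $2e_t$ of $(1,-1,-1)$.

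The discrete leg thus follows the exact one, with an error that vanishes uniformly as $t\to\infty$. After applying $J$, the next leg starts in the same form, with $(u,v)$ replaced by $\Phi(u,v)+o(1)$. For large $T$ these pairs stay in the ball and converge to the fixed point. So $y$ approaches the periodic orbit formed by the six images, under powers of $J$, of the segment
$$\big(\alpha^2s,\ \alpha(1-s),\ -\alpha^2-\alpha^3s\big),\qquad0\le s\le1. \tag{7.2}$$

Since $J^3y=-y$, the time average of this orbit is zero. A lap that starts at date $t$ lasts $O(t^\theta)=o(t)$ dates, so its dates have asymptotically equal durations. The unweighted average of $y$ over a lap therefore tends to zero, and hence $M_1y\to0$. By Lemma 3.1(d), $M_1x\to0$.

*The entrants.* Independent choices with mean vector $y$ all agree with probability $(1+y_1y_2+y_2y_3+y_3y_1)/4$, an expression invariant under $J$. Entrant 2's estimate thus tends to $1/4>0.23$. On the segment (7.2),
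$$y_1y_2\le\alpha^3/4,\qquad y_3(y_1+y_2)=-(\alpha^2+\alpha^3s)(\alpha-\alpha^3s)\le-\alpha^3.$$
So entrant 1's estimate has limit superior at most $(1-3\alpha^3/4)/4<0.21$. From some date on, both strictly prefer Out.

There is therefore a finite history, of length at least $T$, after which the auxiliary process has positive probability of keeping Out strictly optimal for both entrants forever. That history also has positive probability in the true process. After it, the two processes have the same transition probabilities as long as Out remains strictly optimal for both. ∎

By Propositions 4.1 and 5.1, this outcome would be unstable if all five players had the same exponent. By Proposition 6.1, tests would also eliminate it, since no one moves twice. They do not eliminate the outcome in Example 4.1.

## 8. Concluding remark

The characterization is specific to the model in two ways. Experiments are random and vanish slowly, and unequal memories differ in their order of growth. We have not determined what is stable when experiments are sparse, or when the weights of two players differ by a constant factor.

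Within the model, the two kinds of stability studied by Fudenberg and Kreps rest on different foundations. Stable strategy profiles are Nash because each player learns the truth, and this holds for all the memories considered here. Stable outcomes are Nash because the players agree about behavior that may never converge. A common history, however rich, does not guarantee that agreement when the players weight it differently.
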